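\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\transp}{^{\mathrm{T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{Projection Holonomy and Hidden Symmetry\\ of Analytic Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the group obtained by projecting the normal vectors of a connected real analytic submanifold of a Euclidean space from one nearby normal space to another until they return to the starting point. We prove a Berger-type theorem for this group. If the manifold is not locally an orthogonal product, there are three possibilities: the group consists of all orientation preserving linear transformations; the manifold is complex and the group is the full complex linear group; or the manifold is, up to translation, a piece of full dimension of a bounded rank cone in a simple positive Jordan triple. In the last case the cone is swept out from a sparsity constraint by a compact group, and projection onto it is governed by a finite reflection group. No symmetry, completeness or algebraicity is assumed. As an application, we show that if such a manifold is tame and is not of the third kind, then projection cannot generically separate it from any infinite tame set, unless the sum of the two sets has interior points.
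\end{abstract}

\section{Introduction}

The nonconvex sets onto which we can project explicitly tend to be very symmetric. Lewis \cite{Lewis96,Lewis00} showed how invariance reduces the convex analysis of matrix functions to that of functions of eigenvalues or singular values. Eberhard and Roshchina \cite{ER} described projections and proximal normals for sets invariant under a finite reflection group, and in this way explained the projection onto the sparsity constraint of compressed sensing. Smooth pieces of orthogonally invariant sets are treated in \cite{DDL}, and the relation of this framework to Lie theory is studied in \cite{LT}. In all these works the group is given in advance. Eberhard and Roshchina suggest that the interaction of projections with normal vectors should lead to a more general theory. Our goal is to start from this interaction alone and to recover the group from it.

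Let $M$ be a submanifold of a Euclidean space. The simplest way to carry a normal vector of $M$ to a nearby point is to project it onto the new normal space. The same operation on tangent vectors is a standard tool of optimisation on manifolds \cite{AMS}. Projecting around a closed chain of points gives a linear transformation of the initial normal space, and these transformations generate a group, which we call the \emph{projection holonomy} of $M$. For matrices of a fixed rank, every normal projection has the form $x\mapsto axb$, so this group is small. We show that manifolds of bounded rank elements are essentially the only source of such behaviour. If $M$ is connected and analytic, is not locally an orthogonal product, and its projection holonomy is neither the connected real nor the complex general linear group, then $M$ is a piece of a translated bounded rank cone in a simple positive Jordan triple (Theorem~\ref{thm:main}).

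The model for such statements is Berger's classification of Riemannian holonomy groups \cite{Berger}. Olmos \cite{Olmos} determined the possible holonomy representations of the normal connection. The results closest to ours are due to Console, Di Scala and Olmos \cite{CDO} and to Di Scala and Vittone \cite{DV}. By the latter paper, a full irreducible \emph{complex} submanifold of $\CC^n$ whose normal holonomy is not transitive on the sphere is a piece of a bounded rank cone in a Hermitian Jordan triple. For real submanifolds, small normal holonomy does not by itself force any symmetry: every curve has a flat normal bundle. Projection holonomy does force it, and the complex theorem follows from ours (Corollary~\ref{cor:complex}). Two ingredients of the proof have clear precedents. The trace tensor in Lemma~\ref{lem:basic} is modelled on the curvature tensor used by Olmos, and prolongations of linear Lie algebras are a familiar way to recognise rank one cones \cite{KN,HM}. The new steps are the gluing of algebraic structures on different normal spaces and the two-point identity of Lemma~\ref{lem:key}.

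The theorem also bears on the problem of splitting a signal into two components. Given $x\in M+S$, one may project $x$ onto $M$ and hope that the residual lies in $S$. This works trivially when $S$ contains all normal vectors, as in Euclidean distance duality \cite{DHOST}. It also works for matrices of bounded rank, by the Eckart--Young theorem. Its failure for tensors is studied in \cite{SC,VNVM,HT,RHST}, while \cite{Mor,HK} determine when an Eckart--Young theorem holds within particular algebraic families. We allow $M$ to be any tame manifold as above and $S$ to be any infinite tame set. We prove that if $M+S$ has empty interior, then success on a subset of full dimension forces $M$ to be a piece of a translated bounded rank cone (Theorem~\ref{thm:separation}).

Section~\ref{sec:triples} collects the algebra that we need. In Section~\ref{sec:holonomy} we define projection holonomy, state the main theorem and deal with the two large groups. The proof is completed in Section~\ref{sec:symmetry}. Section~\ref{sec:separation} contains the application to separation and low rank approximation.

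Throughout, $V$ and $N$ are finite dimensional real inner product spaces. A \emph{manifold} $M\subset V$ is a connected embedded real analytic submanifold with $0<\dim M<\dim V$. Its tangent and normal spaces at $u$ are $T_u$ and $N_u$, and $P_u$ is the orthogonal projection of $V$ onto $N_u$. A subscript $\CC$ denotes complexification. Inner products and other multilinear maps are extended complex multilinearly.

\section{Jordan triples and reflection groups}\label{sec:triples}

A trilinear product $\{x,y,z\}=D(x,y)z$ makes $V$ a \emph{simple positive Jordan triple} if the operators $D(x,y)$ act irreducibly on $V$ and
\begin{gather*}
\{x,y,z\}=\{z,y,x\},\qquad \tr D(x,y)=\langle x,y\rangle,\\
[D(a,b),D(x,y)]=D(\{a,b,x\},y)-D(x,\{b,a,y\}).
\end{gather*}
The basic example is the space of real $p\times q$ matrices with a multiple of the product $xy\transp z+zy\transp x$. The complete list \cite[\S11]{Loos} consists of the classical spaces of rectangular, Hermitian, symmetric and skew matrices over the reals, the complex numbers and the quaternions, the spin factors, and finitely many exceptional spaces.

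Let $C_s=\{a\in\R^r\mid \|a\|_0\le s\}$ be the sparsity constraint. The following facts are known; see \cite[\S11]{Loos} and \cite{Kaneyuki,GK}.

\begin{lemma}\label{lem:rank}
Let $V$ be a simple positive Jordan triple, let $\fg$ be the Lie algebra spanned by the $D(x,y)$, and let $K$ be the compact connected group whose Lie algebra consists of the skew elements of $\fg$. There is a subspace $\R^r\subset V$ that meets every $K$-orbit in one orbit of a finite reflection group of signed permutations, which contains all permutations. The sets
$$
V_s=KC_s,\qquad 0\le s\le r,
$$
are algebraic cones, and $\dim\fg x=\dim V_s$ for all $x\in V_s\setminus V_{s-1}$.
\end{lemma}

The elements of $V_s\setminus V_{s-1}$ are said to have \emph{rank} $s$. This is the setting of \cite{Lewis00,ER}: a nearest point of $V_s$ to $ka$, where $k\in K$ and $a\in\R^r$, is obtained by keeping $s$ coordinates of $a$ of largest modulus and applying $k$.

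\begin{definition}
A manifold $M\subset V$ is \emph{determinantal} if there are a point $c\in V$, a simple positive Jordan triple structure on $V$ and an integer $s$ such that
$$
M\subset c+V_s,\qquad \dim M=\dim V_s,\qquad \fg(u-c)\subset T_u\quad\forall u\in M.
$$
\end{definition}

We shall recognise Jordan triples through their Lie algebras. The \emph{prolongation} $\fh^{(1)}$ of a Lie algebra $\fh\subset\mathfrak{gl}(N)$ is the space of symmetric bilinear maps $Q:N\times N\to N$ such that $Q(x,\cdot)\in\fh$ for all $x$. Let $\fL$ be the Lie algebra of polynomial vector fields on $N$ whose Jacobian lies in $\fh$ at every point. We say that $\fh$ has \emph{finite type} if $\fL$ is finite dimensional, and \emph{infinite type} otherwise. The next result is the classical theorem of Cartan, in the real form due to Matsushima; see \cite{KN}.

\begin{lemma}\label{lem:cartan}
Let $\fh\subset\mathfrak{gl}(N)$ be irreducible and of infinite type. Then $N$ can be identified with $\KK^m$, where $\KK=\R$ or $\CC$, so that $\fh=\fs\oplus\mathfrak z$. Here $\mathfrak z$ is a real subspace of $\KK I$, and $\fs$ is either $\mathfrak{sl}(m,\KK)$ or the Lie algebra of a $\KK$-bilinear symplectic form.
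\end{lemma}

The finite type case is also essentially contained in \cite{KN}. We give a proof, since we need the triple product to be canonical.

\begin{lemma}\label{lem:jordan}
Let $\fh\subset\mathfrak{gl}(N)$ be irreducible, closed under transposition and of finite type. Suppose that $I\in\fh$ and $\fh^{(1)}\ne0$. Then for every $y\in N$ there is a unique $Q_y\in\fh^{(1)}$ with
$$
\tr Q_y(x,\cdot)=\langle x,y\rangle\qquad\forall x\in N.
$$
The product $\{x,y,z\}=Q_y(x,z)$ makes $N$ a simple positive Jordan triple. The operators $D(x,y)$ span $\fh$, and for all $b\in\fh$
\begin{equation}\label{eq:equiv}
D(x,y)\transp=D(y,x),\qquad [b,D(x,y)]=D(bx,y)-D(x,b\transp y).
\end{equation}
\end{lemma}

\begin{proof}
We use the bracket $[F,G]=F'G-G'F$ on $\fL$. Let $\fL_j$ consist of the homogeneous fields of degree $j+1$. Then $\fL_{-1}=N$, $\fL_0=\fh$, and $\fL_1$ consists of the fields $F_Q(z)=\frac12Q(z,z)$ with $Q\in\fh^{(1)}$. We have $[a,x]=ax$ and $[F_Q,x]=Q(x,\cdot)$ for $a\in\fh$, $x\in N$.

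Bracketing with a constant field is differentiation, so a nonzero ideal of $\fL$ contains a nonzero constant. By irreducibility it contains $N$. It then also contains a nonzero operator $Q(x,\cdot)$, and so is not abelian. Hence $\fL$ is semisimple. Its Killing form $\beta$ is nondegenerate and pairs $\fL_j$ with $\fL_{-j}$. Therefore $\fL_j=0$ for $j\ge2$, the module $\fL_1$ is dual to $N$, and
$$
\beta(a,b)=2\tr(ab)+\beta_{\fh}(a,b)\qquad\forall a,b\in\fh,
$$
where $\beta_\fh$ is the Killing form of $\fh$. In particular $\beta(a\transp,b\transp)=\beta(a,b)$ and $\beta(a,I)=2\tr a$.

Invariance of $\beta$ gives $\beta(Q(x,\cdot),a)=-\beta(F_Q,ax)$. With $a=I$ this reads $2\tr Q(x,\cdot)=-\beta(F_Q,x)$, which proves the existence and uniqueness of $Q_y$. For general $a$ it becomes
$$
\beta(D(x,y),a)=2\langle ax,y\rangle.
$$
Since $\beta$ is nondegenerate on $\fh$, the $D(x,y)$ span $\fh$, and both identities in \eqref{eq:equiv} follow on pairing them with an arbitrary $a\in\fh$. Together they give the commutator identity in the definition of a Jordan triple.
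\end{proof}

We call a vector of $N_\CC$ \emph{cyclic} if it lies in no proper $\fh$-invariant complex subspace.

\begin{lemma}\label{lem:pair}
Under the assumptions of Lemma~\ref{lem:jordan} there are cyclic vectors $e,f\in N_\CC$ such that $\langle ae,\bar f\rangle=0$ for all $a\in\fh$.
\end{lemma}

\begin{proof}
If $N_\CC$ is irreducible, put $\tilde N=N_\CC$ and $\tilde\fh=\fh_\CC$. Otherwise $N$ has a complex structure $J$ commuting with $\fh$. Then $D(Jx,y)z=D(z,y)Jx=JD(x,y)z$, so $J\fh=\fh$, and we put $\tilde N=(N,J)$ and $\tilde\fh=\fh$. In both cases $\tilde\fh$ is an irreducible, hence reductive, complex Lie algebra on $\tilde N$. It contains no operator $x\mapsto b(x)w$ of complex rank one. Otherwise the fields $b(x)^jw$, $j\ge1$ (in the first case, their real and imaginary parts) would lie in $\fL$.

Let $e$ be a highest weight vector in $\tilde N$, and let $\lambda_+$ and $\lambda_-$ be the highest and lowest weights. If $\tilde\fh e=\tilde N$, then some $a\in\tilde\fh$ of weight $\lambda_--\lambda_+$ has $ae\neq0$. This $a$ kills every other weight space, so it has rank one, which is impossible. Thus we can choose $f\ne0$ orthogonal to $\tilde\fh e$, for the Hermitian product on $N_\CC$ in the first case and for the given inner product on $N$ in the second. In the first case every nonzero vector is cyclic, and in the second every nonzero real vector is.
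\end{proof}

\section{Projection holonomy}\label{sec:holonomy}

Let $M\subset V$ be a manifold. Every point of $M$ has a connected open neighbourhood $U$ such that $N_u\cap T_v=\{0\}$ for all $u,v\in U$. On such a neighbourhood the maps
$$
p_{vu}=P_v|_{N_u}:N_u\to N_v
$$
are invertible, and $p_{vu}\transp=p_{uv}$.

\begin{definition}
The \emph{projection holonomy} of $M$ at $o\in U$ is the subgroup $H_o\subset GL(N_o)$ generated by the \emph{loops} $p_{ou_k}\cdots p_{u_2u_1}p_{u_1o}$ with $u_1,\dots,u_k\in U$.
\end{definition}

Every element of $H_o$ can be joined to $I$ by a piecewise smooth path in $H_o$. Hence $H_o$ is a connected Lie subgroup \cite[Appendix~4]{KNo}, and we write $\fh_o$ for its Lie algebra. Put $\ell(u,v)=p_{ov}p_{vu}p_{uo}$. Every loop is a product of elements
\begin{equation}\label{eq:triangle}
p_{vo}^{-1}p_{vu}p_{uo}=\ell(v,v)^{-1}\ell(u,v)\in H_o.
\end{equation}
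It follows that $\fh_o$ is generated by the values of the one-form $\ell^{-1}d\ell$ on $U\times U$. By analyticity, the values in any neighbourhood of $(o,o)$ have the same linear span. In particular $H_o$ does not depend on $U$.

We call $M$ \emph{indecomposable} if the projections $P_u$, $u\in M$, have no common invariant subspace other than $0$ and $V$. By analyticity it makes no difference if $u$ is restricted to a nonempty open set $U$. For indecomposable $M$ we have
\begin{equation}\label{eq:span}
\sum_{u\in U}N_u=V,\qquad \bigcap_{u\in U}T_u=\{0\}.
\end{equation}
Indecomposability means precisely that $M$ is not locally an orthogonal product. Indeed, suppose that $V=V'\oplus V''$ is an invariant orthogonal splitting. The projections of $M$ to $V'$ and $V''$ have ranks adding up to $\dim M$, so both ranks are constant, and $M$ is locally the product of the two images. Here a factor may be a point or an open set. The converse is clear. The projection holonomy of a product is the product of the holonomies, because a loop can move in one factor at a time. The following theorem therefore applies, factor by factor, to every analytic manifold.

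\begin{theorem}\label{thm:main}
Let $M\subset V$ be a connected, real analytic and indecomposable manifold, and let $o\in M$. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $H_o$ consists of all linear maps of $N_o$ with positive determinant;
\item[(ii)] $M$ is a complex submanifold for an orthogonal complex structure on $V$, and $H_o$ consists of all invertible complex linear maps of $N_o$;
\item[(iii)] $M$ is determinantal.
\end{itemize}
\end{theorem}

Hypersurfaces fall under (i), and complex hypersurfaces under (ii). For real $p\times q$ matrices of rank $s$ the normal space is a space of $(p-s)\times(q-s)$ matrices, on which every loop preserves rank. Thus only (iii) holds when $p-s,q-s\ge2$. The theorem also covers groups that may be transitive on rays. For example, if the codimension is at least three and all $p_{vu}$ are similarities, then $M$ must be determinantal. This happens for quaternionic $p\times p$ matrices of rank $p-1$.

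From now on $M$ is indecomposable and $U$ is as above. Let $\dot P_\xi$ be the derivative of $u\mapsto P_u$ in the direction $\xi\in T_u$. It is symmetric, and differentiating $P^2=P$ shows that it maps $N_u$ into $T_u$ and $T_u$ into $N_u$. The \emph{shape operator} of $n\in N_u$ is the symmetric operator on $T_u$ given by $A_n\xi=-\dot P_\xi n$.

\begin{lemma}\label{lem:basic}
The following statements hold for $o,u,v\in U$.
\begin{itemize}
\item[(a)] $\fh_u$ is irreducible and closed under transposition, and $p_{vu}\fh_up_{vu}^{-1}=\fh_v$.
\item[(b)] For every linear map $L$ of $T_o$, the operator $h_L$ on $N_o$ defined by
$\langle h_Lz,w\rangle=\tr(LA_zA_w)$
belongs to $\fh_o$.
\item[(c)] $I\in\fh_u$, and there is $Q\in\fh_u^{(1)}$ for which $x\mapsto\tr Q(x,\cdot)$ is nonzero.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The transpose of a loop is the reversed loop. If $g$ is a loop at $u$ and $p=p_{vu}$, then $pgp^{-1}=(pgp\transp)(pp\transp)^{-1}\in H_v$. By symmetry the two algebras have equal dimension, so they are conjugate. Let $W\subset N_u$ be a nonzero $H_u$-invariant subspace. By indecomposability the subspaces $P_{u_k}\cdots P_{u_1}W$ span $V$. Applying $P_u$ gives $N_u\subset W$.

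(b) Take curves $u(t)$ and $v(s)$ through $o$ with velocities $\eta$ and $\xi$. At $s=t=0$ the loop $\ell=\ell(u(t),v(s))$ equals $I$, and its first derivatives vanish because $P_o\dot P P_o=0$. Hence $\partial_s\partial_t\ell=\partial_s(\ell^{-1}\partial_t\ell)\in\fh_o$ at that point. Moreover,
$$
\langle\partial_s\partial_t\ell\, z,w\rangle=\langle\dot P_\eta z,\dot P_\xi w\rangle=\langle A_z\eta,A_w\xi\rangle=\tr(\xi\eta\transp A_zA_w).
$$
The maps $\xi\eta\transp$ span all linear maps of $T_o$.

(c) By (a) it suffices to treat one point. Since $P_u$ is not constant, there are $o\in U$ and $y\in N_o$ with $A_y\ne0$. Define
$$
\langle Q(x,z),w\rangle=\tr(A_xA_yA_zA_w).
$$
Transposing and permuting cyclically shows that $Q$ is symmetric, so $Q\in\fh_o^{(1)}$ by (b). For an orthonormal basis $(n_i)$ of $N_o$ we have $\tr Q(y,\cdot)=\sum_i\|A_yA_{n_i}\|^2>0$.

Let $c$ be the orthogonal projection of $I$ onto $\fh_o$ for the product $\tr(ab\transp)$. It is symmetric, and it is nonzero because $\fh_o$ has an element of nonzero trace. For $a,b\in\fh_o$ we have $\langle[a,c],b\rangle=\langle c,[a\transp,b]\rangle=\tr[a\transp,b]=0$. So $c$ is central, and by irreducibility it is a multiple of $I$.
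\end{proof}

The next observation lets us pass from the normal spaces to $V$.

\begin{lemma}\label{lem:glue}
Let $W_i$ be subspaces of a Euclidean space $W$, and fix $\sigma=\pm1$. Suppose that linear maps $L_i:W_i\to W_i$ satisfy
$$
\langle L_ix,y\rangle=\sigma\langle x,L_jy\rangle\qquad\forall i,j,\ x\in W_i,\ y\in W_j.
$$
Then they have a common linear extension $L=\sigma L\transp$ to $W$ that vanishes on $(\sum_iW_i)^\perp$.
\end{lemma}

\begin{proof}
Suppose that $\sum_ix_i=0$ is a finite relation with $x_i\in W_i$. Then $\sum_iL_ix_i$ lies in $\sum_iW_i$ and is orthogonal to every $W_j$, so it is zero. Hence the extension is well defined, and the symmetry follows by linearity.
\end{proof}

\begin{lemma}\label{lem:infinite}
If $\fh_o$ has infinite type, then (i) or (ii) of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Write $\fh_o=\fs\oplus\mathfrak z$ as in Lemma~\ref{lem:cartan}, and take $Q$ from Lemma~\ref{lem:basic}(c). It is symmetric and $\KK$-linear in one variable, hence $\KK$-bilinear. Thus $\lambda(x)=\frac1m\tr_\KK Q(x,\cdot)$ is a nonzero $\KK$-linear form, and so $\mathfrak z=\KK I$. If $\fs$ preserves a symplectic form $\omega$, then
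$$
\omega(Q(x,y),z)+\omega(y,Q(x,z))=2\lambda(x)\omega(y,z).
$$
Summing cyclically gives $\lambda\wedge\omega=0$, which forces $m=2$. In every case, therefore, $\fh_o=\mathfrak{gl}(m,\KK)$. If $\KK=\R$ we have (i).

Let $\KK=\CC$, with complex structure $J_o$ on $N_o$, and put $J_u=p_{uo}J_op_{uo}^{-1}$. By \eqref{eq:triangle} we have $p_{vu}J_u=J_vp_{vu}$. The operator $J_u\transp$ is central in $\fh_u$ and has square $-I$, so it equals $\pm J_u$. A symmetric operator cannot have square $-I$, so $J_u$ is skew. For $x\in N_u$ and $y\in N_v$ we get
$$
\langle J_ux,y\rangle=\langle J_vP_vx,y\rangle=-\langle x,J_vy\rangle.
$$
By Lemma~\ref{lem:glue} and \eqref{eq:span} the $J_u$ extend to a skew operator $J$ on $V$ with $J^2=-I$. It commutes with $P_u$ for $u\in U$, and by analyticity for all $u\in M$. Hence all tangent spaces of $M$ are complex, and (ii) holds.
\end{proof}

\section{From normal spaces to symmetry}\label{sec:symmetry}

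In the next two lemmas we assume that the algebras $\fh_u$ have finite type. By Lemmas~\ref{lem:jordan} and~\ref{lem:basic}, each $N_u$, $u\in U$, then carries a canonical triple product $\{\cdot,\cdot,\cdot\}_u$. We first join these products together.

\begin{lemma}\label{lem:product}
There is a trilinear product $\{x,y,z\}=D(x,y)z$ on $V$ that is symmetric in $x$ and $z$ and satisfies $D(x,y)\transp=D(y,x)$ and
\begin{equation}\label{eq:transport}
\{P_ux,y,P_uz\}=P_u\{x,P_oP_uy,z\}_o
\end{equation}
for all $o,u\in U$, $x,z\in N_o$ and $y\in V$. The operators $D(x,y)$ act irreducibly on $V$.
\end{lemma}

\begin{proof}
Let $p=p_{vu}$ and $y\in N_v$. The map $Q(x,z)=p^{-1}\{px,y,pz\}_v$ lies in $\fh_u^{(1)}$, and $\tr Q(x,\cdot)=\langle px,y\rangle=\langle x,P_uy\rangle$. The uniqueness in Lemma~\ref{lem:jordan} gives
\begin{equation}\label{eq:compatible}
\{P_vx,y,P_vz\}_v=P_v\{x,P_uy,z\}_u\qquad\forall x,z\in N_u,\ y\in N_v.
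\end{equation}
Define an operator $\Omega_u$ on the subspace $N_u\otimes N_u$ of $V\otimes V$ by
$$
\langle\Omega_u(x\otimes z),y\otimes w\rangle=\langle\{x,P_uy,z\}_u,w\rangle\qquad\forall x,z\in N_u,\ y,w\in V.
$$
For $y,w\in N_v$, relations \eqref{eq:compatible} and \eqref{eq:equiv} turn the right hand side into
$$
\langle\{P_vx,y,P_vz\}_v,w\rangle=\langle z,\{y,P_vx,w\}_v\rangle=\langle x\otimes z,\Omega_v(y\otimes w)\rangle.
$$
Let $\Omega$ be the symmetric extension given by Lemma~\ref{lem:glue}, and define
$$
\langle\{x,y,z\},w\rangle=\langle\Omega(x\otimes z),y\otimes w\rangle\qquad\forall x,y,z,w\in V.
$$
Symmetry of $\Omega$ means that $D(x,y)\transp=D(y,x)$. The exchange $\tau$ of the tensor factors preserves $\sum_uN_u\otimes N_u$ and its orthogonal complement, and $\Omega\tau=\Omega$ on both. So the product is symmetric in $x$ and $z$. By construction
\begin{equation}\label{eq:restrict}
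\{x,y,z\}=\{x,P_uy,z\}_u\qquad\forall x,z\in N_u,\ y\in V,
\end{equation}
and together with \eqref{eq:compatible} this gives \eqref{eq:transport}.

Let $W$ be invariant under all $D(x,y)$. Then so is $W^\perp$, and therefore $\{W,V,W^\perp\}\subset W\cap W^\perp=0$. For $w\in W$ and $w'\in W^\perp$ we obtain $\langle\{x,w,z\},w'\rangle=\langle z,\{w,x,w'\}\rangle=0$. Thus $\{V,W,V\}\subset W$. Fix $u\in U$, and suppose that $n=P_uw\ne0$ for some $w\in W$. The operator $\{n,n,\cdot\}_u$ has positive trace, and by \eqref{eq:restrict} its image lies in $W\cap N_u$. This intersection is therefore nonzero. It is $\fh_u$-invariant, so $N_u\subset W$. In all cases $P_uW\subset W$, and indecomposability gives $W=0$ or $W=V$.
\end{proof}

So far we do not know that this product has anything to do with the points of $M$. The next lemma supplies the link. The idea is that suitable normal vectors at two different points are both normal at a third, possibly complex, point.

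\begin{lemma}\label{lem:key}
For all $u,v\in M$, $x\in N_u$, $z\in N_v$ and $y\in V$ we have
$$
\langle u-v,\{x,y,z\}\rangle=0.
$$
\end{lemma}

\begin{proof}
Fix $o\in U$, and take $e,f\in(N_o)_\CC$ from Lemma~\ref{lem:pair}. Let $\mathcal H\subset GL((N_o)_\CC)$ be the connected complex Lie group with Lie algebra $(\fh_o)_\CC$. On $U\times\mathcal H$ consider the maps
$$
\alpha(u,g)=P_uge,\qquad \alpha'(u,g)=P_ugf.
$$
Near any point of $U$, a holomorphic extension of an analytic parametrisation gives a local complexification of $M$ in $V_\CC$. The maps $P_u$, $\alpha$ and $\alpha'$ extend holomorphically to it. The identity \eqref{eq:transport} remains valid, and the image of $P_u$ remains orthogonal to the tangent space for the bilinear product. All differentials below are complex linear.

\emph{The differential of $\alpha$.} Let $u\in U$ and $m=\alpha(u,g)$. Varying $g$ produces the subspace $(\fh_u)_\CC m$. For $\xi\in T_u$ we have
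\begin{equation}\label{eq:differential}
\dot P_\xi ge=\dot P_\xi P_uge+P_u\dot P_\xi ge=-A_m\xi+P_u\theta_\xi ge,
\end{equation}
where $\theta_\xi$ is the derivative of $v\mapsto p_{uo}^{-1}p_{uv}p_{vo}$ at $v=u$ in the direction $\xi$. By \eqref{eq:triangle} we have $\theta_\xi\in\fh_o$, so the last term lies in $(\fh_u)_\CC m$. Hence
$$
\im d\alpha=\im A_m\oplus(\fh_u)_\CC m.
$$
The same computation applies to $\alpha'$.

\emph{Choice of a point.} For $(u,g)\in U\times\mathcal H$ put $g'=(p_{uo}\transp p_{uo})^{-1}(\bar g\transp)^{-1}$. Then $(u,g)\mapsto(u,g')$ is a homeomorphism of $U\times\mathcal H$. By analyticity, each of $d\alpha$ and $d\alpha'$ has its maximal rank on a dense open subset of $U\times\mathcal H$. Choose $(u_0,g_0)$ so that $d\alpha$ has maximal rank at $(u_0,g_0)$ and $d\alpha'$ has maximal rank at $(u_0,g_0')$. Minors that vanish for all real $u$ vanish for complex $u$ as well, so both ranks are constant on complex neighbourhoods of these points. By the constant rank theorem, we may choose the neighbourhoods so that $\alpha$ and $\alpha'$ are submersions with connected fibres onto complex submanifolds $Z$ and $Z'$ of $V_\CC$.

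\emph{A common base point.} Write $p=p_{u_0o}$ and
$$
m_0=\alpha(u_0,g_0)=pg_0e,\qquad n_0=\alpha'(u_0,g_0')=(p\transp)^{-1}(\bar g_0\transp)^{-1}f.
$$
For $a\in\fh_o$ we have $\langle pap^{-1}m_0,\bar n_0\rangle=\langle g_0^{-1}ag_0e,\bar f\rangle=0$. Lemma~\ref{lem:basic}(b), applied at $u_0$, now gives $A_{m_0}A_{\bar n_0}=0$. The image of $A_{\bar n_0}$ is the Hermitian orthogonal complement of $\ker A_{n_0}$, so
$$
\ker A_{m_0}+\ker A_{n_0}=(T_{u_0})_\CC.
$$
Thus $\xi\mapsto(A_{m_0}\xi,A_{n_0}\xi)$ maps onto $\im A_{m_0}\times\im A_{n_0}$. In view of \eqref{eq:differential}, the map
$$
(w,h,k)\mapsto(\alpha(w,h),\alpha'(w,k))\in Z\times Z'
$$
is a submersion at $(u_0,g_0,g_0')$. Consequently every pair $(m,n)\in Z\times Z'$ close to $(m_0,n_0)$ can be written as
\begin{equation}\label{eq:common}
m=P_whe,\qquad n=P_wkf,
\end{equation}
with a single point $w$, and with $(w,h,k)$ close to $(u_0,g_0,g_0')$.

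\emph{The identity.} Since $\alpha(u,g)$ is normal at $u$, the differential of the function $\langle u,\alpha(u,g)\rangle$ is $\langle u,d\alpha\rangle$. The function is therefore constant on the fibres of $\alpha$, and descends to a function $\varphi$ on $Z$ with
$$
d\varphi_m(t)=\langle u,t\rangle\qquad\text{whenever } m=\alpha(u,g),\ t\in T_mZ.
$$
In particular, $\langle u,t\rangle$ does not depend on the chosen preimage of $m$. The same holds for $Z'$.

Now let $m=\alpha(u,g)$ and $n=\alpha'(v,\tilde g)$, with $(u,g)$ close to $(u_0,g_0)$ and $(v,\tilde g)$ close to $(u_0,g_0')$. Represent $m$ and $n$ as in \eqref{eq:common}. By \eqref{eq:transport},
$$
t:=\{m,y,n\}=P_w\{he,P_oP_wy,kf\}_o.
$$
The triple product on the right lies both in $(\fh_o)_\CC he$ and in $(\fh_o)_\CC kf$, because it is symmetric in its outer arguments. Hence $t\in T_mZ\cap T_nZ'$, and so
$$
\langle u,t\rangle=\langle w,t\rangle=\langle v,t\rangle.
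$$
We have proved that $\langle u-v,\{P_ux,y,P_vz\}\rangle=0$ for $x=ge$ and $z=\tilde gf$. Since $e$ and $f$ are cyclic, the vectors $ge$ span $(N_o)_\CC$ as $g$ runs through any nonempty open set, and so do the vectors $\tilde gf$. As $P_uN_o=N_u$ and $P_vN_o=N_v$, the identity holds for all $x,z\in V$ and all real $u,v$ near $u_0$. It is analytic in $(u,v)$, so it holds on $M\times M$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:infinite} we may assume finite type. Lemma~\ref{lem:key} says that for $v\in M$, $z\in N_v$ and $y\in V$ the affine vector field
$$
u\mapsto D(y,z)(u-v)
$$
is tangent to $M$. Let $\fg$ be the Lie algebra generated by the operators $D(y,z)$, $y,z\in V$. Affine fields tangent to $M$ form a Lie algebra. By \eqref{eq:span}, every element of $\fg$ is therefore the linear part of exactly one such field. By Lemma~\ref{lem:product}, $\fg$ is irreducible and closed under transposition. The maps $\{\cdot,y,\cdot\}$ lie in $\fg^{(1)}$, so $\fg^{(1)}\ne0$.

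Suppose that $\fg'=\fg+\R I$ has infinite type. Finite type of $\fh_o$ implies $\dim N_o\ge2$, so $\dim V\ge3$. The algebra $\fs=[\fg',\fg']\subset\fg$ of Lemma~\ref{lem:cartan} is then semisimple, and $\fs x=V$ for every $x\ne0$. By Whitehead's lemma the corresponding affine fields have a common zero $c$. This gives $T_u\supset\fs(u-c)=V$ for $u\neq c$, a contradiction.

So Lemma~\ref{lem:jordan} applies to $\fg'$, and makes $V$ a simple positive Jordan triple whose operators $D'(x,y)$ span $\fg'$. The subspace $\{y\mid D'(V,y)\subset\fg\}$ is nonzero because $\fg^{(1)}\ne0$. It is $\fg'$-invariant by \eqref{eq:equiv}, since $\fg$ is an ideal of $\fg'$. Hence it equals $V$, and $\fg=\fg'$.

In particular, some field $u\mapsto u-c$ is tangent to $M$. Its bracket with a tangent field $u\mapsto a(u-c)+b$ is the constant field $\pm b$, so $b=0$ by \eqref{eq:span}. Thus $\fg(u-c)\subset T_u$ for all $u\in M$. Finally, choose $u\in M$ for which $u-c$ has the largest rank $s$. Then $M\subset c+V_s$, and Lemma~\ref{lem:rank} gives
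$$
\dim V_s=\dim\fg(u-c)\le\dim M\le\dim V_s.
$$
Hence $M$ is determinantal.\qed

\medskip

We now recover the rigidity statement of \cite[Theorem~1]{DV}. The result is known, and we include it to show how the two notions of holonomy are related. The polarisation argument is the one familiar from Calabi's work \cite{Calabi}.

\begin{corollary}\label{cor:complex}
Let $M$ be an indecomposable complex submanifold of a Hermitian space. If its restricted normal holonomy group does not contain $SU(N_o)$, then $M$ is determinantal, and the operators $D(x,y)$ of the triple are complex linear.
\end{corollary}

\begin{proof}
Take $U$ simply connected and small enough for the normal bundle to be spanned by antiholomorphic sections. Let $\Theta$ be a complex linear operator on $N_o\otimes_\CC N_o$ that commutes with the normal holonomy. It extends to a parallel field on $U$, so $\Theta$ and $\Theta^*$ preserve antiholomorphic sections. For two such sections $s$ and $t$, the difference of Hermitian products
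$$
(\Theta_us(u),t(v))-(s(u),\Theta_v^*t(v))
$$
is antiholomorphic in $u$, holomorphic in $v$ and zero for $u=v$. It therefore vanishes identically. This means that $p_{vu}\otimes p_{vu}$ intertwines $\Theta_u$ and $\Theta_v$, so $\Theta$ commutes with $H_o$.

By assumption $\mathfrak{su}(N_o)$ is reducible under the normal holonomy. The commutant on $N_o\otimes_\CC N_o^*$ thus has dimension at least three, and the commutant on $N_o\otimes_\CC N_o$ has the same dimension. For the full complex linear group this dimension is two. Since $H_o$ is complex linear, cases (i) and (ii) are excluded, and the finite type argument applies. If $J$ is the complex structure, the operators $\Omega_u$ commute with $I\otimes J$. So does $\Omega$, and hence $\fg$ commutes with $J$.
\end{proof}

\section{Separation by projection and low rank approximation}\label{sec:separation}

Let $M$ be a manifold and let $S\subset V$ be a second model set. We are interested in
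$$
E(M,S)=\{u+n\mid u\in M,\ n\in N_u\cap S\}\subset M+S.
$$
A signal $x$ belongs to this set exactly when $\|x-\cdot\|^2$ has a critical point $u$ on $M$ with $x-u\in S$. In particular, the set contains every signal that is split into a component in $M$ and a component in $S$ by a nearest point of $M$.

We call sets \emph{tame} if they are definable in one fixed o-minimal structure on the real field. Semialgebraic sets are the main example. We use the following standard facts \cite{vdD}. A tame set is a finite union of $C^2$ cells, it has the same dimension as its closure, and tame maps do not increase dimension.

\begin{theorem}\label{thm:separation}
Let $M$ be a connected, real analytic and indecomposable manifold, and let $S\ne\emptyset$. Suppose that both sets are tame and that
$$
\dim E(M,S)=\dim(M+S).
$$
Then at least one of the following holds:
\begin{itemize}
\item[(a)] $S$ is finite;
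\item[(b)] $M+S$ has interior points, and $S$ contains a nonempty open subset of $N_u$ for all $u$ in a nonempty open subset of $M$;
\item[(c)] $M$ is determinantal.
\end{itemize}
\end{theorem}

All three cases occur. For any $M$ we may take $S=\{0\}$ or $S=\bigcup_uN_u$. If $M$ consists of the real $p\times q$ matrices of rank $s$, and $S$ of those of rank at most $t$, where $s,t\ge1$ and $s+t<\min(p,q)$, then the hypothesis holds by the Eckart--Young theorem, and only (c) applies.

\begin{proof}
Put $d=\dim(M+S)$ and $m=d-\dim M$. Let $\nu$ be a $C^1$ map with values in $S$. The map $(v,q)\mapsto v+\nu(q)$ takes values in $M+S$, so its rank is at most $d$. Equivalently,
\begin{equation}\label{eq:rankbound}
\operatorname{rank}(P_v\circ d\nu)\le m\qquad\forall v\in M.
\end{equation}
If $m=0$, then by \eqref{eq:span} all cells of $S$ are points, and (a) holds.

The tame set $\{(u,n)\mid u\in M,\ n\in N_u\cap S\}$ maps onto $E(M,S)$, so it contains a $C^2$ cell $\Gamma$ of dimension at least $d$. Let $\pi$ and $\nu$ be the two coordinate projections of $\Gamma$. Differentiating $n=P_un$ shows that $\ker d\pi$ consists of vectors $(0,\dot n)$ with $\dot n\in N_u$. By \eqref{eq:rankbound} this kernel has dimension at most $m$. Hence $\dim\Gamma=d$, the map $\pi$ is a submersion to $M$, and its fibres are $m$-dimensional $C^2$ submanifolds $S_u\subset N_u\cap S$. If $d=\dim V$, we obtain (b).

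It remains to treat $0<m<\dim N_u$. Choose $(o,e)\in\Gamma$ with $e\ne0$. For $v$ near $o$, the map $P_v\circ\nu$ is an immersion on the fibres of $\pi$ near $(o,e)$, and by \eqref{eq:rankbound} its rank is exactly $m$. The kernel of its differential is therefore a $C^1$ distribution complementary to these fibres, depending smoothly on $v$. Given $(u,n)\in\Gamma$ near $(o,e)$, lift a short path from $u$ to $v$ along this distribution, starting at $(u,n)$. The map $P_v\circ\nu$ is constant on the lift, so the endpoint is $(v,P_vn)$. Thus $P_vn\in S_v$.

Applying this three times, we find a neighbourhood $S'$ of $e$ in $S_o$ such that $\ell(u,v)S'\subset S_o$ for all $u,v$ near $o$. For $n\in S'$ we then have $(d\ell)n\in T_{\ell n}S_o=\ell\,T_nS_o$. So the values of $\ell^{-1}d\ell$ near $(o,o)$ are linear vector fields tangent to $S'$. They generate $\fh_o$, and therefore
$$
\fh_oe\subset T_eS_o\ne N_o.
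$$
This excludes cases (i) and (ii) of Theorem~\ref{thm:main}, and (c) follows.
\end{proof}

There is a simple test for excluding (c), and it does not involve the inner product.

\begin{corollary}\label{cor:failure}
Let $M$ be a tame, connected, real analytic and indecomposable manifold with $T_u\cap T_v=\{0\}$ for some $u,v\in M$. Let $S$ be an infinite tame set such that $M+S$ has empty interior. Then
$$
\dim E(M,S)<\dim(M+S).
$$
\end{corollary}

\begin{proof}
Otherwise $M$ is determinantal, and $\{u-c,y,v-c\}\in T_u\cap T_v$ for all $u,v\in M$ and $y\in V$. By analyticity $T_u\cap T_v=\{0\}$ for a dense set of pairs, so this product vanishes for all pairs. Since $M$ is indecomposable, $M-c$ spans $V$. The triple product is then identically zero, which is impossible.
\end{proof}

For example, let $M$ be the manifold of nonzero rank one tensors in $V=\R^{n_1}\otimes\dots\otimes\R^{n_k}$, with $k\ge3$ and all $n_i\ge2$, and give $V$ an \emph{arbitrary} inner product. The tangent spaces at $e_1\otimes\dots\otimes e_1$ and $e_2\otimes\dots\otimes e_2$ meet only in zero.

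To see that $M$ is indecomposable, note that the rank one tensors in $T_u$ form $k$ subspaces whose intersection is $\R u$. So $T_u$ determines the line $\R u$. Suppose that an orthogonal projection $\Pi$ preserves every $T_u$. Since $u\in T_u$, the linear field $\Pi$ is tangent to $M$, and for small $t$ the tangent space at $e^{t\Pi}u$ is $e^{t\Pi}T_u=T_u$. Thus every $u\in M$ is an eigenvector of $\Pi$. As $M$ is connected and spans $V$, we get $\Pi=0$ or $\Pi=I$.

Corollary~\ref{cor:failure} therefore applies to every infinite tame second model $S$ for which $M+S$ has empty interior. In particular, let $r\ge2$ be such that the tensors of rank at most $r$ have empty interior, and let $S$ consist of the tensors of border rank at most $r-1$. Then, outside a subset of smaller dimension, no tensor of rank $r$ has a critical rank one approximation whose subtraction lowers the border rank below $r$. Changing the inner product cannot remove this obstruction.

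\end{document}
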